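# The Critical Hölder Exponent of Time-Varying Parameters in Projection-Based Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how irregular an unknown time-varying parameter may be before projection-based adaptive control loses boundedness. We consider linearly parameterized error models without nonlinear damping. The parameter lies in a known compact set, and the learning rate matrix is bounded together with its inverse and its derivative. This covers the update law of Gaudio, Annaswamy, Lavretsky, and Bolender, whose guarantees require a bounded parameter derivative.

For polynomial regressors of degree $p\ge2$, all solutions are bounded if the parameter is Hölder continuous with exponent above $1-2/p$. For $p=1$, measurability suffices. For $p\ge3$ and any exponent below $1-2/p$, a second-order plant with two inputs can be driven to infinity in finite time, for every such learning rate and every positive Hölder constant. If only a growth bound of order $p>1$ is imposed on the regressor, the critical exponent is $(p-1)/(p+1)$. No modulus of continuity weaker than Lipschitz suffices for all smooth regressors.

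Finally, let the learning rate be multiplied by a factor that grows like $\|e\|^g$ in the tracking error $e$, with $g\ge0$. Boundedness is then guaranteed for all polynomial regressors of degree $p$ and all measurable parameters if and only if $g>2p-4$.

## I. Introduction

An adaptive controller cancels a parametric uncertainty with an estimate that is adjusted online [2], [3]. When the true parameter $\theta^*$ varies with time, its derivative enters the derivative of the usual Lyapunov function. Most analyses therefore assume that $\dot\theta^*$ is bounded.

Gaudio, Annaswamy, Lavretsky, and Bolender [1] make this assumption for an update law in which both the estimate and a time-varying matrix of learning rates are confined by projection. They prove global boundedness for any regressor. Under excitation they also obtain a residual set whose radius grows like the square root of the bound on $\|\dot\theta^*\|$. A stated advantage of their design is that it has no potentially high-gain terms. This raises the question of whether such a design needs the derivative bound, or whether only the proof does.

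Earlier guarantees either restrict the variation of the parameter or change the controller. For linear plants, variation that is slow, pointwise or on average, is treated in [4], [5]. Bounds on the second derivative yield asymptotic tracking in [6] and estimates of the parameter's rate in [7]. The derivative bound is removed in [8], [9] by adding damping terms to the control input. In contrast, we keep the certainty-equivalence input and find the regularity that it needs.

Known negative results concern other mechanisms. These include drift and bursting under perturbations [10], [11], and critical growth rates in discrete time [12], [13]. We know of no earlier sharp regularity threshold for the unknown parameter in continuous time.

We study projected update laws with learning rate $(1+e^TPe)^{g/2}\Gamma(t)$, where $\Gamma$, $\Gamma^{-1}$, and $\dot\Gamma$ are bounded. The law of [1] has $g=0$. The contributions are as follows.

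1. We find the critical Hölder exponents in Table I. Above them all solutions are bounded. Below them, every such law admits finite escape for some plant in the class.
2. For polynomial regressors, we characterize the moduli of continuity that exclude finite escape. When $\Gamma(t)$ is a scalar multiple of a constant matrix, we also characterize those that guarantee boundedness, and we show that the square-root growth in [1] is attained.
3. We show that without a growth bound on the regressor, the Lipschitz assumption of [1] cannot be replaced by any weaker modulus of continuity.

**Table I. Critical Hölder exponent $\alpha_c$**

| Regressor | $g=0$ | $g\ge0$ |
|---|---|---|
| Polynomial of degree $p$ | $1-\dfrac2p$ | $\dfrac{2p-4-g}{2p+g}$ |
| Growth of order $p$ | $\dfrac{p-1}{p+1}$ | $\dfrac{p-1}{p+1+g}$ |

A negative entry means that measurability suffices.

Several ideas in the proofs have precedents. Colombini, De Giorgi, and Spagnolo [14] treat wave equations by averaging a rough coefficient over one period of oscillation, and they prove sharpness by resonance. The parameter in the Lyapunov function is replaced by a constant in [8], whereas we use a moving average. Destabilizing signals chosen along the trajectory appear in [10]. The difficulty here is that the frequency is set by the adaptive loop and grows with the state. Identifying that frequency requires an estimate of the speed of the projected update.

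Section II collects preliminaries, and Sections III and IV describe the plants and update laws. Section V proves the stability results and their converses. Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the 2-norm. Differential relations hold almost everywhere. The lemmas are proved in the appendix.

The $m$ columns of an $N\times m$ parameter are stacked into a vector $\theta\in\mathbb R^{Nm}$. Each column is assigned a coercive, continuously differentiable convex function $f$. For $i=0,1$, let $\Xi_i$ be the compact convex set on which all of these functions are at most $i$. We assume that $\Xi_0$ contains a ball $\|\theta\|\le r_0$ with $0<r_0\le1$. The diameter of $\Xi_0$ is denoted by $w_{max}$.

Learning rates $\Gamma$ are symmetric, positive definite, and block diagonal, with one block per column.

**Definition 1** ([1], [15]). The operator $\mathrm{Proj}_\Gamma(\theta,Z)$ acts on each column by

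$$
\mathrm{Proj}_\Gamma(\theta,Z)=\Gamma(Z-s\nabla f),\qquad
s=\begin{cases} f\,\dfrac{\nabla f^T\Gamma Z}{\nabla f^T\Gamma\nabla f}, & f>0\text{ and }\nabla f^T\Gamma Z>0,\\[2mm] 0,&\text{otherwise.}\end{cases}
$$

In particular, $\mathrm{Proj}_\Gamma(\theta,Z)=\Gamma Z$ on $\Xi_0$. The set $\Xi_1$ is forward invariant under $\dot\theta=\mathrm{Proj}_\Gamma(\theta,Z)$ [1, proof of Lemma 8].

**Lemma 1.** Let $\theta\in\Xi_1$, $\theta^*\in\Xi_0$, and $v=\mathrm{Proj}_\Gamma(\theta,Z)$. Then

$$
(\theta-\theta^*)^T\Gamma^{-1}v\le(\theta-\theta^*)^TZ,\qquad v^T\Gamma^{-1}v\le Z^Tv .
$$

**Definition 2.** A *modulus* is a concave nondecreasing function $w:(0,\infty)\to(0,w_{max}]$. The class $\mathcal C_w$ consists of the measurable functions $\theta^*:[0,\infty)\to\Xi_0$ such that

$$
\|\theta^*(t)-\theta^*(t')\|\le w(|t-t'|),\qquad t\ne t'. \tag{1}
$$

The choice $w(h)=\min\{Hh^\alpha,w_{max}\}$ with $0\le\alpha\le1$ gives the Hölder class with exponent $\alpha$ and constant $H$. The choice $w\equiv w_{max}$ gives all measurable functions with values in $\Xi_0$.

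By concavity, $w(h)/h$ is nonincreasing. Along any positive, locally absolutely continuous $h(t)$, we therefore have

$$
\Big|\frac{d}{dt}w(h)\Big|\le \frac{w(h)}{h}\,|\dot h|. \tag{2}
$$

**Lemma 2.** Let $\theta^*\in\mathcal C_w$, and let $h(t)>0$ be locally absolutely continuous. Then the average

$$
\vartheta(t)=\frac1{h(t)}\int_t^{t+h(t)}\theta^*(\tau)\,d\tau
$$

is locally absolutely continuous, lies in $\Xi_0$, and satisfies

$$
\|\vartheta-\theta^*\|\le w(h),\qquad \|\dot\vartheta\|\le(1+|\dot h|)\,\frac{w(h)}h .
$$

**Lemma 3.** Let $h>0$ be continuous and $\theta^*$ locally absolutely continuous on $[0,t_1)$, with

$$
\|\theta^*\|\le \frac{w(h)}3,\qquad \|\dot\theta^*\|\le\frac{w(h)}{3h}.
$$

Then (1) holds on $[0,t_1)$. If $t_1<\infty$ and $h(t)\to0$ as $t\to t_1$, then the extension of $\theta^*$ by zero satisfies (1) on $[0,\infty)$.

## III. A Class of Plants with Irregular Parameters

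Let $e\in\mathbb R^n$ be the tracking error and $\tilde\theta=\theta-\theta^*$ the parameter error. We consider the error model

$$
\dot e=Ae+\Phi(e,t)\tilde\theta,\qquad Y=-\Phi^TPe, \tag{3}
$$

where $A^TP+PA=-Q$ with $P,Q>0$. It satisfies

$$
\frac{d}{dt}\,e^TPe=-e^TQe-2\tilde\theta^TY, \tag{4}
$$

which is the structure required by [1, Assumption 1].

Model (3) contains state feedback model reference adaptive control. It also describes the plant $\dot x=u-\Phi(x)\theta^*(t)$ under the certainty-equivalence input $u=Ax+\Phi(x)\theta$, with $e=x$.

We measure the error by

$$
R=(1+e^TPe)^{1/2}.
$$

**Assumption 1** (Regressor). The function $\Phi$ is locally Lipschitz. For some $p\ge1$ and $C_\Phi>0$, one of the following holds:

- **(G)** $\|\Phi\|\le C_\Phi R^p$.
- **(P)** $\|\Phi\|+R\,\|\partial_e\Phi\|+\|\partial_t\Phi\|\le C_\Phi R^p$.

Condition (P) holds if $\Phi$ is a polynomial of degree $p$ in the plant state $x=x_m(t)-e$, and the reference state $x_m$ is bounded and Lipschitz.

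### A. Problem Formulation

Assumption 2 of [1] requires $\|\dot\theta^*\|\le d$ for some $d$. We replace this by $\theta^*\in\mathcal C_w$ and ask three questions:

- Which moduli exclude finite escape?
- Which moduli guarantee boundedness?
- For Lipschitz parameters, how does the worst ultimate error grow with $d$?

## IV. Update Laws with Time-Varying Learning Rates

For a fixed $g\ge0$, the estimate is adjusted by

$$
\dot\theta=\mathrm{Proj}_{\Gamma(t)}(\theta,Z),\qquad Z=R^gY,\qquad\theta(0)\in\Xi_1. \tag{5}
$$

The effective learning rate is $R^g\Gamma(t)$. The factor $R^g$ arises when $e^TPe$ is replaced by a multiple of $R^{2+g}$ in the Lyapunov design. Such reweighting is a familiar device in nonlinear adaptive control (cf. [15]).

**Assumption 2** (Learning rate). Along every solution, $\Gamma$ is locally absolutely continuous and

$$
0<\Gamma_{min}I\le\Gamma(t)\le\Gamma_{max}I,\qquad\|\dot\Gamma(t)\|\le L .
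$$

It is either prescribed or generated from a given initial state by differential equations driven by $(t,e,\theta)$. These equations have locally bounded right-hand sides, and their states remain bounded as long as $t$ and $e$ do.

A discontinuous right-hand side in the equations for $\Gamma$ is replaced by the closed convex hull of its limit values. Solutions then exist and can be continued while $e$ is bounded.

We say that $\Gamma$ has *fixed shape* if it is a time-varying scalar multiple of a constant matrix.

**Remark 1.** The algorithm of [1] is (5) with $g=0$ and with every block of $\Gamma$ generated by

$$
\dot\Gamma=\lambda_\Gamma\rho(t)\,(\Gamma-\kappa\Gamma\Omega\Gamma),\qquad
\dot\Omega=-\lambda_\Omega\Omega+\lambda_\Omega\frac{\phi\phi^T}{1+\phi^T\phi}.
$$

Here $\phi\in\mathbb R^N$ is the regressor vector, and $\rho(t)$ comes from a projection. By [1, Lemmas 6 and 7], for any $\phi$ we have $0\le\Omega\le I$, $0\le\rho\le1$, and $\Gamma_{min}I\le\Gamma\le\Gamma_{max}I$.

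Assumption 2 therefore holds for all choices of gains, with $L=\lambda_\Gamma(\Gamma_{max}+\kappa\Gamma_{max}^2)$. When $N=1$, this learning rate has fixed shape.

## V. Stability and Instability Analysis

Define the exponents

$$
k=2+g,\qquad
\nu=\begin{cases}p+g/2&\text{under (P)},\\ p+1+g&\text{under (G)},\end{cases}
\qquad \mu=\frac\nu k,\qquad \alpha_c=1-\frac1\mu .
$$

These values of $\alpha_c$ are the entries of Table I. In the proofs, $R^k$ is the energy of the error and $R^\nu$ is the frequency of the adaptive loop.

The rate at which the parameter can supply energy at level $v$ is described by

$$
S(v)=v^\mu w(v^{-\mu}).
$$

This function is continuous and nondecreasing, and $S(2v)\le2^\mu S(v)$. The substitution $h=v^{-\mu}$ gives

$$
\frac{S(v)}v=\frac{w(h)}{h^{\alpha_c}},\qquad
\mu\int_1^\infty\frac{dv}{S(v)}=\int_0^1\frac{h^{\alpha_c-1}}{w(h)}\,dh=:I_w . \tag{6}
$$

### A. Boundedness Above the Critical Exponent

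**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\theta^*\in\mathcal C_w$. Every maximal solution of (3), (5) has the following properties.

- **A)** It exists for all $t\ge0$ if $I_w=\infty$.
- **B)** The errors $e$ and $\tilde\theta$ are bounded on $[0,\infty)$ if $\liminf_{h\to0}w(h)/h^{\alpha_c}=0$.
- **C)** If $\theta^*$ is $d$-Lipschitz, then $\limsup_{t\to\infty}\|e\|\le C(1+d)^{1/k}$. If $\alpha_c<0$, then $\limsup_{t\to\infty}\|e\|\le C$ for every modulus.

The constant $C$ is independent of $w$, $\theta^*$, $d$, and the initial errors.

*Proof.* Below, $c$ and $C$ denote positive constants with this independence. Since $\tilde\theta$ is bounded and $p\ge1$,

$$
\|\dot e\|+|\dot R|\le CR^p,\qquad \|Z\|\le CR^{p+1+g}.
$$

Put $h=R^{-\nu}$ and abbreviate $w=w(h)$, so that $w/h=S(R^k)$. Since $\nu\ge p$,

$$
|\dot h|\le CR^{p-1-\nu}\le C. \tag{7}
$$

Let $\vartheta$ be the average in Lemma 2, and define

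$$
W_0=\frac2kR^k+(\theta-\vartheta)^T\Gamma^{-1}(\theta-\vartheta).
$$

By (4) and Lemma 1, the derivative of the first term is

$$
-R^ge^TQe-2\tilde\theta^TZ\le-R^ge^TQe-2\tilde\theta^T\Gamma^{-1}\dot\theta .
$$

By Lemma 2, (7), and Assumption 2, the derivative of the second term is at most $2(\theta-\vartheta)^T\Gamma^{-1}\dot\theta+C(1+w/h)$.

The terms containing $\dot\theta$ add up to $2(\theta^*-\vartheta)^T\Gamma^{-1}\dot\theta$. Also, $R^ge^TQe\ge cR^k-C$. Hence

$$
\dot W_0\le-cR^k+C\Big(1+\frac wh\Big)+2\Gamma_{min}^{-1/2}\,w\,(\dot\theta^T\Gamma^{-1}\dot\theta)^{1/2}. \tag{8}
$$

It remains to estimate the last term.

*Under (G).* Lemma 1 gives $(\dot\theta^T\Gamma^{-1}\dot\theta)^{1/2}\le C\|Z\|\le C/h$. The last term of (8) is thus at most $Cw/h$. Set $W_1=W_0$.

*Under (P).* Young's inequality and Lemma 1 bound the last term of (8) by

$$
hw\,Z^T\dot\theta+\Gamma_{min}^{-1}\,\frac wh .
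$$

Along the solution, $\|\dot\Phi\|\le CR^{2p-1}$. Therefore $\|\dot Z\|\le CR^{2p+g}=C/h^2$. By (2) and (7),

$$
\Big|\frac{d}{dt}(hw)\Big|\,\|Z\|\le CwR^{p-1-\nu}R^{p+1+g}=C\,\frac wh .
$$

Since $\theta$ is bounded, the product rule gives

$$
hw\,Z^T\dot\theta\le\frac{d}{dt}\big(hw\,Z^T\theta\big)+C\,\frac wh .
$$

Set $W_1=W_0-hw\,Z^T\theta$. The correction is of lower order, because

$$
|hw\,Z^T\theta|\le CR^{p+1+g-\nu}=CR^{k/2}.
$$

In either case, adding a constant to $W_1$ produces a function $W$ with $R^k/k\le W\le CR^k$. The monotonicity and doubling property of $S$ give $S(R^k)\le CS(W)$. Thus

$$
\dot W\le-cW+C\big(1+S(W)\big). \tag{9}
$$

If $I_w=\infty$, then $\int^\infty dv/(1+S(v))=\infty$ by (6). Hence $W$ is bounded on bounded intervals, which proves A).

Under the condition in B), the right side of (9) is negative at arbitrarily large values of $W$. The function $W$ cannot cross these values upward, which proves B).

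For a $d$-Lipschitz parameter, take $w(h)=\min\{dh,w_{max}\}$, so that $S\le d$. If $\alpha_c<0$, then $S(v)\le w_{max}v^\mu$ with $\mu<1$. Substituting these bounds into (9) proves C). ∎

**Remark 2.** The direct bound on $\|\dot\theta\|$ is of order $R^{p+1+g}$. A bounded estimate cannot sustain that speed unless $Z$ changes direction equally fast. Condition (P) limits how fast $Z$ can change, and the correction $hw\,Z^T\theta$ uses this to lower the effective speed to $R^{p+g/2}$. This explains the two rows of Table I.

**Remark 3.** For $g=0$ and linear regressors, as in the aircraft example of [1], we have $\alpha_c=-1$. The algorithm of [1] then has an ultimate bound that is independent of the parameter's rate. For quadratic regressors, it has bounded solutions for every uniformly continuous parameter in $\Xi_0$.

### B. Sharpness for Polynomial Regressors

Let $p\ge1$ be an integer, let $a>0$, and put $b=\Gamma_{min}/(2\Gamma_{max})$. Consider

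$$
\begin{aligned}
\dot e_1&=-ae_1+b\,(\theta_1^*-\theta_1)\,e_1^{p-1}e_2,\\
\dot e_2&=-ae_2+(\theta_2^*-\theta_2)\,e_1^p .
\end{aligned} \tag{10}
$$

This is (3) with $A=-aI$, $P=I$, and $\Phi=-\mathrm{diag}(be_1^{p-1}e_2,\,e_1^p)$. In particular,

$$
Y=e_1^pe_2\,\beta,\qquad\beta=(b,1)^T.
$$

The two parameters may form one column or two. Throughout this subsection the exponents are those of case (P).

For large $e_1$, the pair $(e_2,\theta_2)$ is an oscillator with frequency of order $R^\nu$. A small component of $\theta_1^*$ in phase with $e_2$ feeds energy into $e_1$. The estimate $\theta_1$ does not cancel this component, because it oscillates a quarter period out of phase with $e_2$. The next lemma makes this precise and reverses inequality (9).

**Lemma 4.** Let Assumption 2 hold, and fix $a_0>0$. There exist $c_0,V_*>0$, depending only on $p$, $g$, $a_0$, $\Xi_0$, $\Gamma_{min}$, $\Gamma_{max}$, and $L$, with the following property.

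Let $0<a\le a_0$, let $w$ be a modulus, and suppose that $V_0$ satisfies

$$
\min\{V_0,S(V_0)\}\ge V_*,\qquad c_0S(V_0)>2akV_0 . \tag{11}
$$

Put $T=\infty$ if $\Gamma$ has fixed shape, and $T=1$ otherwise. Then there exist $\theta^*\in\mathcal C_w$, a solution of (5), (10), and a locally absolutely continuous function $U$ with $U(0)=V_0$, such that

$$
|U-R^k|\le1+\frac{k}{\Gamma_{min}},\qquad U\ge V_0,\qquad \dot U\ge c_0S(U)-2akU . \tag{12}
$$

These inequalities, and $e_1\ge1$, hold for $t<T$ as long as the solution exists. For a given $V_0$, the initial condition does not depend on $w$.

**Theorem 2.** Apply (5) to the plant (10), with any learning rate satisfying Assumption 2.

- **A)** If $I_w<\infty$, then for every $a>0$ there exist $\theta^*\in\mathcal C_w$ and a solution for which $\|e\|\to\infty$ at some time before $t=1$.

If $\Gamma$ also has fixed shape, then the following hold.

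- **B)** If $\liminf_{h\to0}w(h)/h^{\alpha_c}>0$, then for every sufficiently small $a>0$ there exists $\theta^*\in\mathcal C_w$ with an unbounded solution.
- **C)** Suppose that $\alpha_c>0$, or that $\alpha_c=0$ and $a$ is sufficiently small. Then there exist an initial condition and $c>0$ such that, for every large $d$, some $d$-Lipschitz parameter in $\Xi_0$ gives a solution with
$$
\liminf_{t\to\infty}\|e(t)\|\ge c\,d^{1/k}.
$$

*Proof.* Use Lemma 4 with $a_0=\max\{a,1\}$. The constant $c_0$ is then the same for all $a\le1$.

A) By (6) and the monotonicity of $S$,

$$
\frac{v}{2S(v)}\le\int_{v/2}^{v}\frac{dv'}{S(v')}\longrightarrow0\qquad(v\to\infty).
$$

We can therefore choose $V_0$ so large that (11) holds, $c_0S(v)\ge4akv$ for all $v\ge V_0$, and

$$
\int_{V_0}^\infty\frac{2\,dv}{c_0S(v)}<1 .
$$

Then (12) gives $\dot U\ge c_0S(U)/2$. Hence $U$, and with it $\|e\|$, reaches infinity before $t=1$.

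B) By (6), there is $s_0>0$ such that $S(v)\ge s_0v$ for all large $v$. Let $a\le\min\{1,c_0s_0/(4k)\}$ and take $V_0$ large. Then (11) holds, and $\dot U\ge2akU$ throughout the interval of existence. The solution is therefore unbounded.

C) Take $w(h)=\min\{dh,w_{max}\}$, so that $S(v)=\min\{d,w_{max}v^\mu\}$. Under either hypothesis there is a $V_0$, independent of $d$, such that

$$
\min\{V_0,w_{max}V_0^\mu\}\ge V_*,\qquad c_0w_{max}v^\mu\ge4akv\quad\text{for all }v\ge V_0 .
$$

For $d\ge w_{max}V_0^\mu$, condition (11) holds. The resulting solution exists for all time by Theorem 1.

By (12), we have $\dot U\ge2akU$ whenever $V_0\le U\le c_0d/(4ak)$. Thus $\liminf_{t\to\infty}U\ge c_0d/(4ak)$. The first inequality in (12) now gives the claim for large $d$. ∎

**Corollary 1.** Consider polynomial regressors of degree $p$ under Assumption 2.

1. Let $g=0$ and $p\ge3$, and consider the Hölder class with exponent $\alpha$ and any constant $H>0$.
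   - If $\alpha>1-2/p$, all solutions are bounded.
   - If $\alpha=1-2/p$, no solution escapes in finite time. However, (10) has an unbounded solution for some parameter in the class when $\Gamma$ has fixed shape and $a$ is small.
   - If $\alpha<1-2/p$, then (10) escapes in finite time for some parameter in the class.
2. Boundedness holds for all error models (3) of degree $p$, all such learning rates, and all measurable parameters in $\Xi_0$ if and only if $g>2p-4$.

*Proof.* For a Hölder modulus, $I_w<\infty$ exactly when $\alpha<\alpha_c$. Likewise, $\liminf_{h\to0} w(h)/h^{\alpha_c}=0$ exactly when $\alpha>\alpha_c$. Theorems 1 and 2 give the first statement.

For the second, take $w\equiv w_{max}$, and use a constant $\Gamma$ for necessity. The condition becomes $\alpha_c<0$, which is equivalent to $g>2p-4$. ∎

**Remark 4.** The plant (10) fits the framework of [1] in two ways.

With $N=2$, $m=1$, and $\phi=(be_1^{p-1}e_2,\,e_1^p)^T$, the learning rate is a full matrix, and Theorem 2-A) applies.

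With $N=1$, $m=2$, and $\phi=e_1^{p-1}$, the learning rate is scalar, and all three parts apply. In particular, the order $\sqrt d$ of the residual tracking error in [1] is attained for $p\ge3$, and for $p=2$ with small $a$. Along the solution in part C), this $\phi$ is bounded and at least one. It is therefore persistently exciting, although we do not claim the particular excitation level used in [1].

### C. Sharpness for General Regressors

Without condition (P), a first-order plant with one input suffices. Consider

$$
\dot e=-ae+(\theta^*-\theta)^T\phi(e),\qquad e\in\mathbb R,\quad\theta\in\mathbb R^2, \tag{13}
$$

with $P=1$ and $Y=e\phi(e)$. This is the state feedback error model of [1, Table I].

**Theorem 3.** Let $g\ge0$, and suppose that one of the following holds.

- **A)** $w(h)=\min\{Hh^\alpha,w_{max}\}$, where $H>0$, $p>1$, and $0\le\alpha<(p-1)/(p+1+g)$.
- **B)** $w$ is any modulus for which $w(h)/h$ is unbounded.

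Then there is a smooth regressor $\phi$, satisfying (G) in case A), with the following property. For every $a>0$ and every learning rate satisfying Assumption 2, some $\theta^*\in\mathcal C_w$ gives a solution of (5), (13) that escapes before $t=1$.

*Proof.* We first find $s>0$ and a smooth function $h:[1,\infty)\to(0,1]$ such that

$$
\sup_{e\ge1}e^{1+s}|h'(e)|<\infty,\qquad \lim_{e\to\infty}\frac{e^{k+s}h(e)}{w(h(e))}=0. \tag{14}
$$

In case A), take $h=e^{-\nu}$ with $\nu=p+1+g$, and choose $0<s<\nu(1-\alpha)-k$.

In case B), take $s=1$. Choose a nonincreasing function $\bar h(e)\in(0,1]$ with $w(\bar h)/\bar h\ge e^{k+2}$, and a smooth function $j$ with $0<j(e)\le\bar h(e)/e^2$. Then $h(e)=\int_e^\infty j$ satisfies $h\le\bar h$ and (14).

Let $\psi'(e)=1/(e^{1+s}h(e))$. For $e\ge2$, define

$$
\phi(e)=\frac{(\cos\psi(e),\ \sin\psi(e))^T}{e\,R^g\,h(e)},
$$

and cut this off smoothly so that $\phi=0$ for $e\le1$. In case A), $\|\phi\|\le|e|^p$, so (G) holds.

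Let $J$ be the rotation through $\pi/2$, and put

$$
\zeta=\frac{J\theta}{\|\theta\|},\qquad\chi=\frac{\zeta^T\Gamma\zeta}{\|\theta\|}.
$$

Together with the equations for $\Gamma$, solve

$$
\dot\theta=\frac{\Gamma\zeta}{h(e)},\qquad\dot e=\chi e^{1+s}. \tag{15}
$$

Use initial data $e(0)=e_0\ge2$ and $\|\theta(0)\|=r$, with $\zeta(0)$ at angle $\psi(e_0)$.

Since $\theta^T\zeta=0$, the logarithmic derivative of $\theta^T\Gamma^{-1}\theta$ is at most $L/\Gamma_{min}$ in absolute value. For $t\le1$, the ratio $\|\theta\|/r$ therefore lies between two positive constants. Fix $r$ so small that $\|\theta\|<r_0$ on this interval.

The projection is then inactive, and $\chi$ lies between positive constants that are independent of $e_0$. By (15), $e$ escapes before $t=1$ if $e_0$ is large.

We next verify that this is a solution of the adaptive system. The angle of $\zeta$ has derivative $\chi/h$, and so does $\psi(e)$. Hence $\zeta=(\cos\psi(e),\sin\psi(e))^T$ throughout, and $R^gY=\zeta/h$. The first equation in (15) is thus (5). Since $\theta^T\phi=0$, the second is (13) with

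$$
\theta^*=\epsilon\zeta,\qquad\epsilon=(\chi e^{1+s}+ae)\,e\,R^gh\le Ce^{k+s}h .
$$

It remains to check the modulus. By (14) and $w\le w_{max}$, we have $e^s\le C/h$, and $h\to0$ at the escape time. Equations (14) and (15) then give

$$
\|\dot\zeta\|+|\dot\chi|+\frac{|\dot e|}e+\frac{|\dot h|}h\le\frac Ch .
$$

Consequently $\|\dot\theta^*\|\le C\epsilon/h$, with $C$ independent of $e_0$.

By (14), $\epsilon/w(h)$ is uniformly small when $e_0$ is large. Thus $\|\theta^*\|\le r_0$, and Lemma 3 shows that the extension of $\theta^*$ by zero belongs to $\mathcal C_w$. ∎

**Remark 5.** Theorem 1-A) of [1] gives boundedness for Lipschitz parameters and any regressor. Theorem 3-B) shows that no weaker modulus supports that statement. The parameters that cause escape in Theorems 2 and 3 are locally Lipschitz before the escape time and zero afterward. Their derivative is unbounded near that single instant only.

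## VI. Concluding Remarks

We have determined how far the bounded derivative assumption of [1] can be relaxed in terms of a modulus of continuity. For arbitrary smooth regressors it cannot be relaxed. For growth of order $p$ the critical Hölder exponent is $(p-1)/(p+1)$, and for polynomials of degree $p$ it is $1-2/p$. In the polynomial case, a learning rate growing with exponent $g>2p-4$ removes the need for continuity while the control input stays unchanged.

The counterexamples are worst-case signals that depend on the learning rate, and they do not apply to controllers with additional damping. Two questions remain open. The first is whether parts B) and C) of Theorem 2 hold without the fixed-shape restriction. The second is the exact exponent for polynomial plants with a single input, for which Theorem 1 gives only an upper bound.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* It suffices to consider one column with $s>0$. There $Z-\Gamma^{-1}v=s\nabla f$. Convexity gives

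$$
(\theta-\theta^*)^T\nabla f(\theta)\ge f(\theta)-f(\theta^*)>0.
$$

This proves the first inequality, which is [1, Lemma 4]. For the second, $f\le1$ gives

$$
Z^Tv-v^T\Gamma^{-1}v=s\,\nabla f^Tv=s(1-f)\,\nabla f^T\Gamma Z\ge0 .\qquad∎
$$

*Proof of Lemma 2.* Let $\bar\theta(t,h)=h^{-1}\int_t^{t+h}\theta^*$. This average lies in $\Xi_0$ by convexity. It is within $w(h)$ of both $\theta^*(t)$ and $\theta^*(t+h)$.

The function $\bar\theta$ is locally Lipschitz, with

$$
\partial_t\bar\theta=\frac{\theta^*(t+h)-\theta^*(t)}h,\qquad
\partial_h\bar\theta=\frac{\theta^*(t+h)-\bar\theta}h .
$$

Both derivatives are bounded in norm by the continuous function $w(h)/h$. Composing the resulting local Lipschitz estimate with $h(t)$ proves the claim. ∎

*Proof of Lemma 3.* In the second case, extend $h$ continuously by zero. Fix $t<t'$ and put $\Delta=t'-t$. Where $h>\Delta$, we have $\|\dot\theta^*\|\le w(\Delta)/(3\Delta)$. Where $h\le\Delta$, we have $\|\theta^*\|\le w(\Delta)/3$.

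If $h>\Delta$ throughout $[t,t']$, integration gives (1). Otherwise, let $\tau$ and $\tau'$ be the first and last times in $[t,t']$ at which $h\le\Delta$. The increments of $\theta^*$ over $[t,\tau]$ and $[\tau',t']$ total at most $w(\Delta)/3$. The increment over $[\tau,\tau']$ is at most $2w(\Delta)/3$. Adding these proves (1). ∎

*Proof of Lemma 4.* We choose three constants in order: a small $r\in(0,1]$, a small $\delta\in(0,1]$, and a large $V_*$. The constants $C$ and those in $O(\cdot)$ depend only on the data listed in the lemma. They do not depend on $r$, $\delta$, $V_*$, $V_0$, $a$, or $w$.

**1) Coordinates.** Define

$$
V=R^k+\frac k2\,\theta^T\Gamma^{-1}\theta,\qquad X=V^{1/k},\qquad y=X^{g/2}e_2,\qquad\omega=R^gX^{-g/2}e_1^p .
$$

Then $Z=\omega y\beta$. Also define

$$
\gamma=(\Gamma\beta)_2,\qquad\ell=\frac{\Gamma\beta}\gamma,\qquad\sigma=\theta_2,\qquad\xi=\theta-\sigma\ell .
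$$

The choice of $b$ gives $\Gamma_{min}/2\le\gamma\le2\Gamma_{max}$. Hence $\ell$, $\dot\ell$, and $\dot\gamma$ are $O(1)$.

Suppose that $\|\theta\|<r_0$ and $V>V_0/2$. For $|s|\le1$, put

$$
G(s)=\Big(1-\frac k{2V}(\xi+s\ell)^T\Gamma^{-1}(\xi+s\ell)\Big)^{-g/k}.
$$

For large $V_*$ this is well defined, and

$$
1\le G(s)\le1+C/V,\qquad G(\sigma)=(X/R)^g .
$$

The energy of the fast oscillator is

$$
E=\gamma y^2+2\int_0^\sigma sG(s)\,ds .
$$

When $g=0$, it reduces to $\gamma e_2^2+\theta_2^2$.

We work in the open region

$$
\|\theta\|<r_0,\qquad V>V_0/2,\qquad e_1>0,\qquad|E-r^2|<r^2/2 . \tag{16}
$$

There $\gamma y^2+\sigma^2\le E\le2r^2$, so $|y|+|\sigma|\le Cr$. Moreover, $R^k=V-O(1)$ and $e_1^2=R^2-O(1)$. For large $V_*$ it follows that

$$
e_1\ge X/2\ge1,\qquad V^\mu/2\le\omega\le V^\mu . \tag{17}
$$

**2) The parameter.** Put $\epsilon=\delta\,w(V^{-\mu})$, and define $\theta^*$ by

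$$
\beta^T\theta^*=\epsilon y,\qquad\theta_2^*=\epsilon y\,(r^2-E). \tag{18}
$$

The first equation supplies energy to $V$. The second regulates the amplitude of the oscillator.

Start from $\theta(0)=0$, $y(0)=r/\sqrt{\gamma(0)}$, $R(0)^k=V_0$, and $e_1(0)>0$. Then $V(0)=V_0$, $E(0)=r^2$, and $\xi(0)=0$.

Formula (18) is continuous in $(e,\theta,\Gamma)$, so the closed system has a solution. Let $[0,t_1)$ be its maximal interval in $[0,T)$ on which (16) holds. The projection is inactive on this interval. The values of (18) along this solution define the signal $\theta^*(t)$.

**3) Equations of motion.** Put $\lambda=\epsilon\omega$ and $\eta=1+\lambda/V$. By (11), (16), and (17),

$$
\lambda\ge\frac\delta2S(V)\ge2^{-\mu-1}\delta V_*,\qquad\frac\eta\lambda\le\frac C{\delta V_*}. \tag{19}
$$

In $\dot V$, the terms containing $\theta^TZ$ cancel. This leaves

$$
\dot V=k\lambda y^2-akR^g\|e\|^2+O(1). \tag{20}
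$$

Since $R^g\|e\|^2\le V$, we have $\dot V/V=O(\eta)$. By (2), $\dot\epsilon=O(\epsilon\eta)$.

Equations (5) and (10) give

$$
\dot\sigma=\gamma\omega y,\qquad\dot\xi=-\sigma\dot\ell,\qquad
\dot y=\omega G(\sigma)(\theta_2^*-\sigma)+O(\eta). \tag{21}
$$

The last error term is exactly $\big(g\dot V/(2kV)-a\big)y$.

For fixed $s$, the time derivative of $G(s)$ is $O(\eta)$, because $\dot\xi$, $\dot\ell$, and $\dot\Gamma$ are $O(1)$. In $\dot E$, the two terms $\pm2\gamma\omega G(\sigma)\sigma y$ cancel. Using (18), we obtain

$$
\dot E=-2\gamma G(\sigma)\lambda y^2\,(E-r^2)+O(\eta). \tag{22}
$$

**4) A lower bound on the average of $y^2$.** Since $E=\gamma y^2+G(\sigma)\sigma^2+O(1/V)$, equations (18) and (21) yield

$$
\begin{aligned}
\frac d{dt}(\epsilon\sigma y)&=\lambda\big(\gamma y^2-G(\sigma)\sigma^2\big)+O(\delta\lambda+\eta)\\
&=2\gamma\lambda y^2-\lambda E+O(\delta\lambda+\eta).
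\end{aligned}
$$

Given $r$, take $\delta$ small and then $V_*$ large. By (19), the error term is then at most $r^2\lambda/4$ in absolute value. Since $E>r^2/2$,

$$
2\gamma\lambda y^2\ge\frac{r^2}4\lambda+\frac d{dt}(\epsilon\sigma y). \tag{23}
$$

We also take $\delta$ small enough that $|\epsilon\sigma y|\le\min\{1/2,\ 4\Gamma_{max}/k\}$.

**5) The oscillation persists.** By (23) and $G\ge1$,

$$
\int_\tau^t2\gamma G(\sigma)\lambda y^2\ge\frac{r^2}4\int_\tau^t\lambda-1,\qquad0\le\tau\le t<t_1 .
$$

Variation of constants in (22), together with (19), gives

$$
|E(t)-r^2|\le C\int_0^t\exp\Big(-\frac{r^2}4\int_\tau^t\lambda\Big)\eta(\tau)\,d\tau\le\frac C{r^2\delta V_*}.
$$

For large $V_*$, this is at most $r^2/4$.

**6) The energy grows.** Define

$$
U=V-\frac k{4\Gamma_{max}}\,\epsilon\sigma y .
$$

Then $U(0)=V_0$ and $|U-V|\le1$. This gives the first inequality in (12).

Since $2\gamma\le4\Gamma_{max}$, equations (20) and (23) imply

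$$
\dot U\ge\frac{kr^2}{16\Gamma_{max}}\lambda-akV-C\ge\frac{kr^2\delta}{64\Gamma_{max}}S(V)-akV .
$$

The second step uses (19) with $V_*$ large.

We have $U/2\le V\le2U$. The differential inequality in (12) therefore holds with

$$
c_0=\frac{2^{-\mu}kr^2\delta}{64\Gamma_{max}}.
$$

By (11), its right side is positive at $U=V_0$. Thus $U\ge V_0$, and $V\ge V_0-1$.

**7) The solution stays in (16).** By (21), $\|\xi(t)\|\le Crt$. If $\Gamma$ has fixed shape, then $\ell$ is constant and $\xi\equiv0$. In both cases, $\|\theta\|\le Cr$ for $t<t_1\le T$. Our first choice is to take $r$ so small that this bound is at most $r_0/2$.

Together with (17) and Steps 5 and 6, this keeps the solution away from the boundary of (16). Hence either the solution escapes at $t_1$, or $t_1=T$. In the case of escape, $|\dot R|\le CR^p$ implies that $R\to\infty$ as $t\to t_1$.

**8) The parameter has modulus $w$.** By (19), $\eta\le\lambda\le C\omega$ for large $V_*$. Equations (21) and (22) then give $|\dot y|+|\dot E|\le C\omega$. With $h=V^{-\mu}$, it follows from (17) and (18) that

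$$
\|\theta^*\|\le C\delta\,w(h),\qquad\|\dot\theta^*\|\le C\delta\,\frac{w(h)}h .
$$

Take $\delta$ small enough that $C\delta\le1/3$ and $C\delta\,w_{max}\le r_0$. Then $\theta^*$ takes values in $\Xi_0$, and Lemma 3 applies.

If the solution escapes, extend $\theta^*$ by zero. If it reaches $t_1=T=1$ without escaping, extend $\theta^*$ by its final value. In every case $\theta^*\in\mathcal C_w$. ∎
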